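# When cooperation hurts: a fourth-root law for the disk relaxation in sensor network localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disk relaxation makes network localization convex by replacing each term of the maximum likelihood cost with its convex envelope. We ask whether its estimate improves as more sensors join the network, and prove that it deteriorates. Take $n$ random sensors in a unit square with corner anchors, radio range $r$, Gaussian noise level $\sigma\le r$, and mean degree much larger than $\log^3 n$. The estimate is consistent if and only if $\varepsilon=\sigma n^{1/4}r^{-1/2}\to0$. For $\varepsilon$ between an explicit discretization floor and $1$, its error away from the boundary has exact order $\varepsilon$. If $\varepsilon$ has a positive limit, the estimate converges to a deterministic distortion of the square, which minimizes an explicit functional. If $\varepsilon\to\infty$, it collapses to a point. Discarding the ranges below $r/50$ replaces $\varepsilon$ by $\sigma\sqrt{\log n}/r$ in the upper bounds on the error.

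## I. Introduction

In cooperative localization, sensors measure distances to one another as well as to anchors, in the expectation that more measurements give better positions. Soares, Xavier and Gomes [1] showed that the disk relaxation of this problem admits fast distributed algorithms, and found it accurate on networks of up to 50 sensors. Such algorithms are intended for much larger networks. It is therefore natural to ask what they compute there, and whether the additional cooperation helps.

### A. Problem statement

We use the geometry and noise model of the experiments in [1]. The anchor set $\mathcal A$ consists of the corners of $Q=[-\frac12,\frac12]^2$. The true sensor positions $X_1,\dots,X_n$ are independent and uniform in $Q$. Sensor pairs at distance at most $r$ form the edge set $\mathcal E$. Sensor–anchor pairs at distance at most $r$ form $\mathcal E_A$.

For a pair $e$, let $\ell_e$ be its true length, and $t_e=t_e(x)$ its length when the sensors are placed at $x=(x_1,\dots,x_n)$. The measurement is $d_e=|\ell_e+\sigma Z_e|$, where the $Z_e$ are independent standard Gaussians. The nonconvex cost is $f(x)=\sum_e\frac12(t_e-d_e)^2$. Taking convex envelopes term by term gives the disk relaxation

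$$
\hat f=g+wh,\qquad g=\sum_{e\in\mathcal E}\phi(t_e,d_e),\qquad h=\sum_{e\in\mathcal E_A}\phi(t_e,d_e), \tag{1}
$$

with $\phi(t,d)=\frac12(t-d)_+^2$ and $w=1$. We allow any anchor weight $w\ge1$. This also covers the local problem printed in [1] for the exact asynchronous update, whose coefficients $\frac14$ and $\frac12$ correspond to $w=2$.

Accuracy is measured by

$$
\mathrm{RMSE}(x)=\Big(\frac1n\sum_i|x_i-X_i|^2\Big)^{1/2}.
$$

We write $\mathrm{RMSE}_c$ when the sum is restricted to sensors in the central square $Q_c=[-\frac14,\frac14]^2$. The parameters $r,\sigma,w$ may depend on $n$. Put

$$
\kappa=nr^2,\qquad \varepsilon=\sigma\Big(\frac{n}{wr^2}\Big)^{1/4},\qquad \beta=\Big(\frac{w\log^3n}{\kappa}\Big)^{1/2}.
$$

The mean degree is of order $\kappa$.

Throughout, $c$ and $C$ are positive absolute constants, $\asymp$ means equality up to such constants, and $n$ is large. "With high probability" (w.h.p.) means with probability tending to one.

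### B. Contributions

We find the consistency threshold of the disk relaxation and prove matching upper and lower bounds on its interior error. These hold for every minimizer, so they do not depend on the solver or its initialization. At the threshold we identify the limit of the estimate, and beyond it we prove collapse.

We also show that the failure is due to the relaxation. The same algorithm, run on a subset of the same data, is consistent at noise levels where the full relaxation has collapsed.

### C. Related work

*Relaxations by disks.* Disk constraints go back to Doherty, Pister and El Ghaoui [2]. The cost (1) appears in [1] and [3], and is combined with nonconvex refinement in [4]. For a related second-order cone relaxation, Tseng [5] studied which sensors are uniquely positioned and bounded their errors in a fixed network. We know of no earlier result on how the error of (1) under random noise depends on the network size.

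*Noise in semidefinite relaxations.* Biswas et al. [6] observed that noisy semidefinite estimates crowd toward the center. The closest error analysis on random geometric graphs is by Javanmard and Montanari [7]. It treats a semidefinite program under bounded adversarial noise, with upper and lower bounds that differ by the fifth power of the degree. They list random noise as an open direction. Our lower bound, like their upper bound, uses edge weights assembled from cliques.

*Continuum limits.* Arias-Castro and Pelletier [8] showed, by chaining short edges, that maximum variance unfolding converges to a problem over 1-Lipschitz maps. We use chains too, together with the transport method of García Trillos and Slepčev [9] and a mollification argument as in Ponce [10].

Laplacian learning with few labels also degenerates to a constant [11], and weighting the labels is a known remedy [12]. The mechanism here is different. Without noise the true positions minimize (1), so the pull toward a point is created by the noise.

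## II. Continuum relaxation

A heuristic explains the scale $\varepsilon$. Shrink the true configuration by the factor $1-\eta$. An edge of length $\ell$ gains slack $\eta\ell$, so only edges shorter than about $\sigma/\eta$ still contribute to $g$. There are about $n^2\sigma^2/\eta^2$ of them, each costing about $\sigma^2$. The anchor terms cost about $w\kappa\eta^2$. The two totals balance at $\eta=\varepsilon$.

The cost of the short edges can be computed exactly. For a standard Gaussian $Z$, Appendix A shows that

$$
V(s):=\int_0^\infty \mathbb E\,\phi(s\ell,|\ell+Z|)\,\ell\,d\ell=\frac{s^3(2-s^2)}{4(1-s^2)^2}\qquad(0\le s<1), \tag{2}
$$

and that $V(s)=\infty$ for $s\ge1$. For a $2\times2$ matrix $G$, define

$$
W(G)=\frac12\int_{|u|=1}V(|Gu|)\,du,
$$

where $du$ is arc length. Let $D_a$ be the quarter of the unit disk that points from the corner $a$ into $Q$. Given $\varepsilon_0>0$ and $r_0\in[0,1]$, define for 1-Lipschitz maps $\chi:Q\to\mathbb R^2$

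$$
J(\chi)=\varepsilon_0^4\int_QW(\nabla\chi)+H(\chi), \tag{3}
$$

$$
H(\chi)=\sum_{a\in\mathcal A}\int_{D_a}\phi\big(|\chi(a+r_0v)-a|,\;r_0|v|\big)\,dv .
$$

When $r_0=0$, the anchor term is simply $\frac\pi8\sum_a|\chi(a)-a|^2$.

The identity map, which represents correct localization, has infinite cost. By Lemma 6, $J$ has a unique minimizer $\chi^\star$, and $\chi^\star\ne\mathrm{id}$.

## III. Distributed localization with fewer measurements

The heuristic attributes the shrinkage to the shortest edges, which suggests removing them. The *pruned relaxation* is (1) with $w=1$ and with $g$ summed only over edges satisfying $d_e\ge r/50$. When $\sigma\ll r\ll1$, this discards about one measurement in 2500.

Each sensor can prune locally, without knowing $\sigma$. Algorithm 1 adds this step to the parallel method of [1], whose $O(k^{-2})$ guarantee on the cost still applies. Here $F(z,d)=(1-d/|z|)_+z$, with $F(0,d)=0$, and $L=2\max_i|N_i|+4$.

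> **Algorithm 1: Pruned parallel method, at sensor $i$**
>
> 1. Set $N_i=\{j: ij\in\mathcal E,\ d_{ij}\ge r/50\}$ and choose $x_i(0)=x_i(-1)$.
> 2. For $k=1,2,\dots$:
>    - broadcast $z_i=x_i(k-1)+\frac{k-2}{k+1}\big(x_i(k-1)-x_i(k-2)\big)$;
>    - set $x_i(k)=z_i-\frac1L\Big(\sum_{j\in N_i}F(z_i-z_j,d_{ij})+\sum_{a:\,ia\in\mathcal E_A}F(z_i-a,d_{ia})\Big)$.

## IV. Theoretical analysis

All results are under the following assumption. The theorems are proved in Appendix C.

**Assumption 1.** $0<\sigma\le r\le1$, $w\ge1$, and $\beta\to0$.

For $w=1$, this asks for a range only polylogarithmically above the connectivity threshold. Minimizers always exist, since projecting all positions onto $Q$ does not increase (1).

### A. Quality of the convexified problem

In [1] the relaxation is assessed through the gap between the optimal values $f^\star$ and $\hat f^\star$. In a large network this gap is almost all of $f^\star$.

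**Proposition 2.** *If $w=1$, then $\hat f^\star\le C\kappa^{-1/2}f^\star$ w.h.p.*

*Proof.* Lemma 7 gives $\hat f^\star\le C\kappa\varepsilon^2=C\sigma^2n\sqrt\kappa$. An edge contributes at least $\sigma^2/8$ to $f$ in each of two cases:

- $t_e>\ell_e+\sigma$ and $|Z_e|\le\frac12$;
- $t_e\le\ell_e+\sigma$ and $Z_e\ge\frac32$.

By Lemma 8, w.h.p. every $x$ has at least $c|\mathcal E|\asymp n\kappa$ such edges. Hence $f^\star\ge c\sigma^2n\kappa$. ∎

### B. Full relaxation: error and limit shape

**Theorem 3 (Fourth-root law).** *W.h.p., every minimizer $x$ of (1) satisfies*

$$
c\min\{1,\varepsilon\}\le \mathrm{RMSE}_c(x)\le C(\varepsilon+\beta),
$$

*and, if $\varepsilon\le1$, also $\mathrm{RMSE}(x)\le C\sqrt{\varepsilon+\beta}$. In particular, $\mathrm{RMSE}\to0$ in probability if and only if $\varepsilon\to0$.*

For the cost in [1], the central error is therefore of order $\sigma n^{1/4}r^{-1/2}$ whenever this quantity lies between $\beta$ and $1$. At a given noise level and range, the relaxation breaks down at about $r^2/\sigma^4$ sensors. The next theorem describes the breakdown.

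**Theorem 4 (Limit shape and collapse).** *The following limits hold in probability, uniformly over minimizers $x$ of (1).*

1. *If $\varepsilon\to\varepsilon_0\in(0,\infty)$ and $r\to r_0$, then*
$$
\frac1n\sum_i|x_i-\chi^\star(X_i)|^2\to0,\qquad \frac{\hat f^\star}{w\kappa}\to J(\chi^\star).
$$
2. *If $\varepsilon\to\infty$, then $\frac1n\sum_i|x_i-\bar x|^2\to0$, where $\bar x=\frac1n\sum_ix_i$.*

In the first case the RMSE tends to $\|\chi^\star-\mathrm{id}\|_{L^2(Q)}>0$, although $\sigma/r\to0$.

The second case includes fixed $\sigma,r,w$ with $n\to\infty$. There $\mathrm{RMSE}^2\ge\frac16-o(1)$, which is no better than ignoring the data and placing every sensor at the center.

### C. Pruned relaxation: error guarantees

**Theorem 5 (Discarding short ranges).** *Let $w=1$ and $\varepsilon'=\sigma\sqrt{\log n}/r\to0$. W.h.p., every minimizer of the pruned relaxation satisfies*

$$
\mathrm{RMSE}_c\le C(\varepsilon'+\beta),\qquad \mathrm{RMSE}\le C\sqrt{\varepsilon'+\beta}.
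$$

For example, fix $r$ and let $\sigma=n^{-1/5}$. The full relaxation collapses to a point, while the pruned one has central error $O(n^{-1/5}\sqrt{\log n})$.

Weighting the anchors is another remedy. If $w=\kappa/\log^4n\ge1$, Theorem 3 gives consistency exactly when $\sigma\log n/r\to0$.

## V. Concluding remarks

The convex envelope is the tightest convex underestimator of each term, but it can be a poor choice for estimation. Replacing a few envelopes by zero gives a looser underestimator and a much better estimate. Our results are asymptotic, so they do not conflict with the small-network experiments in [1].

Several questions remain. We have not determined the exact order of the RMSE over the whole square when $\varepsilon\to0$, or of the central error when $\varepsilon\ll\beta$. We do not claim that pruning is optimal, or that it is consistent at fixed noise. Bounded degrees and three-dimensional networks are not covered.

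## Appendix A. Mean cost of the short edges

Let $\gamma$ be the standard Gaussian density. In (2), substitute $Z=-\ell(1+v)$, so that $|\ell+Z|=\ell|v|$. Since $\int_0^\infty z^4\gamma(z)\,dz=\frac32$,

$$
\begin{aligned}
V(s)&=\frac12\int_{-s}^s(s-|v|)^2\int_0^\infty\ell^4\gamma(\ell(1+v))\,d\ell\,dv\\
&=\frac34\int_0^s(s-v)^2\big[(1+v)^{-5}+|1-v|^{-5}\big]\,dv .
\end{aligned}
$$

This diverges for $s\ge1$. For $s<1$, Taylor's formula with integral remainder identifies it as $\frac1{16}[(1-s)^{-2}-(1+s)^{-2}-4s]$, which equals the expression in (2). In particular, $V$ is strictly increasing and strictly convex on $[0,1)$.

## Appendix B. Auxiliary lemmas

We use the matching theorem of Leighton and Shor [13], in the form of [14, Th. 1.1]. W.h.p. there is a map $T:Q\to\{1,\dots,n\}$ whose fibers have area $1/n$ and which satisfies

$$
|X_{T\xi}-\xi|\le\delta:=Cn^{-1/2}\log^{3/4}n .
$$

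A union bound also gives, w.h.p. for all $e$,

$$
|d_e-\ell_e|\le\sigma|Z_e|\le\tau:=\sigma\sqrt{5\log n}.
$$

Call the intersection of these two events the *good event*.

Put $\lambda=\sigma/\varepsilon=r(w/\kappa)^{1/4}$. Assumption 1 gives

$$
n^2\lambda^4=w\kappa,\qquad \delta\ll\lambda\ll r,\qquad \delta/r\le C\beta,\qquad \tau/r=o(\varepsilon). \tag{4}
$$

Let $\mathcal E(\rho)=\{e\in\mathcal E:\ell_e\le\rho\}$. When $T$ exists, comparing counts with areas gives

$$
|\mathcal E_A|\le C\kappa,\qquad |\mathcal E(\rho)|\asymp n^2\rho^2\gg n\quad\text{for }\delta\ll\rho\le r .
$$

Finally, if $\xi=\sum_a\alpha_aa$ is a convex combination of the corners, then for every $y\in\mathbb R^2$

$$
|y-\xi|^2=\sum_a\alpha_a\big(|y-a|^2-|\xi-a|^2\big). \tag{5}
$$

**Lemma 6 (Basic properties).** *$J$ has a unique minimizer, which is not the identity.*

*Proof.* We have $J(0)<\infty=J(\mathrm{id})$. On 1-Lipschitz maps, $H$ is continuous and coercive for the uniform norm. The integral term is lower semicontinuous, because $W$ is nonnegative, convex and lower semicontinuous. The Arzelà–Ascoli theorem gives a minimizer $\chi$.

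If $H(\chi)=0$, then $\chi$ fixes the corners, and (5) forces $\chi=\mathrm{id}$. Thus $H(\chi)>0$.

Since $W$ is strictly convex where finite, two minimizers have the same gradient and differ by a constant. The convex function $z\mapsto\phi(|z|,d)$ has positive definite Hessian wherever it is positive. As $H(\chi)>0$, a nonzero constant would make the midpoint of the two minimizers strictly better. ∎

**Lemma 7 (Cost of a contraction).**

1. *W.h.p., $\hat f^\star\le Cw\kappa\min\{1,\varepsilon\}^2$.*
2. *In the setting of Theorem 4(1), let $\chi$ be a fixed map with Lipschitz constant less than one, and let $x_i=\chi(X_i)$. Then $\hat f(x)/(w\kappa)\to J(\chi)$ in probability.*

*Proof.* Let $x_i=\chi(X_i)$, where $\chi$ is $(1-\eta)$-Lipschitz. The term $\phi_{ij}$ of $g$, taken to be zero for non-edges, is at most $\frac12(\sigma|Z_{ij}|-\eta\ell_{ij})_+^2$. Therefore

$$
\mathbb E[\phi_{ij}^q\mid X_i]\le C\sigma^{2q}(\sigma/\eta)^2\qquad(q=1,2).
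$$

Terms on disjoint pairs are independent. Two terms sharing only the index $i$ are independent given $X_i$. With $m=n^2\sigma^4/\eta^2$, it follows that

$$
\mathbb Eg\le Cm,\qquad \operatorname{Var}g\le Cm^2\Big(\frac{\eta^2}{n^2\sigma^2}+\frac1n\Big). \tag{6}
$$

1) If $\varepsilon\le1$, take $\chi=(1-\varepsilon)\mathrm{id}$. By (4), (6) and Chebyshev's inequality, $g\le Cw\kappa\varepsilon^2$ w.h.p. On anchor links, $t_e-d_e\le\varepsilon(1+|Z_e|)$, so $h\le C\kappa\varepsilon^2$ w.h.p. If $\varepsilon>1$, take $x=0$, for which $g=0$ and $h\le C\kappa$.

2) Writing the second point of a pair as $\xi+\sigma z$, we get

$$
\mathbb Eg=\binom n2\sigma^4\iint\mathbb E\,\phi\Big(\frac{|\chi(\xi+\sigma z)-\chi(\xi)|}{\sigma},\big||z|+Z\big|\Big)\,dz\,d\xi .
$$

The integral is over $\xi,\xi+\sigma z\in Q$ and $|z|\le r/\sigma$, and $r/\sigma\to\infty$. The integrand is dominated by a function of $z$ with integral $2\pi V(1-\eta)$. Rademacher's theorem and dominated convergence give $\mathbb Eg/(n^2\sigma^4)\to\int_QW(\nabla\chi)$. Here $n^2\sigma^4=w\kappa\varepsilon^4$, and (6) gives concentration.

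Finally, $h$ is a sum of independent contributions from the sensors. It has mean $\kappa(H(\chi)+o(1))$ and variance $O(\kappa)$. ∎

The next lemma shows that $2n$ coordinates cannot adapt to the noise on many more than $n$ edges.

**Lemma 8 (Uniform averaging).** *Condition on the true positions. Fix a set $\mathcal F\subset\mathcal E$ of size $M\gg n$ and thresholds $c_e\ge0$. If the variables $Y_e\in[0,1]$ are independent, then*

$$
\mathbb E\sup_x\Big|\sum_{e\in\mathcal F:\ t_e(x)>c_e}(Y_e-\mathbb EY_e)\Big|\le C\sqrt{Mn\log(M/n)}=o(M).
$$

*The same holds for the sum over $t_e(x)\le c_e$.*

*Proof.* By [15], [16], $M\ge N$ real polynomials of degree at most $D$ in $N$ variables have at most $(CDM/N)^N$ sign patterns. Applied to the quadratics $t_e^2-c_e^2$, this shows that the supremum ranges over at most $(CM/n)^{2n}$ subsets of $\mathcal F$. Hoeffding's inequality and a union bound finish the proof. ∎

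For a configuration $x$, define $y:Q\to\mathbb R^2$ by $y(\xi)=x_{T\xi}$. In the next lemma the network is fixed, and $\|\cdot\|_2$ is the root mean square over auxiliary random points.

**Lemma 9 (Small cost implies small error).** *On the good event, the following hold for every $x$.*

1. *Let $(\xi,\xi')\in Q^2$ have density at most $B^2$, and suppose $|\xi-\xi'|\le mr/2$ for an integer $m$. Then $|y(\xi)-y(\xi')|\le|\xi-\xi'|+R$, where*
$$
\|R\|_2\le m(2\delta+\tau)+2m^2B\sqrt g/n .
$$
2. *Let $a\in\mathcal A$ and let $\xi$ be uniform on $Q$. There is a random point $\xi^*\in Q$, within $r/2$ of $a$ and with density at most $C/r^2$, such that*
$$
|y(\xi)-y(\xi^*)|+|\xi^*-a|\le|\xi-a|+R,
$$
$$
\|R\|_2\le C\Big(\beta+\frac\tau r+\sqrt{\frac{g}{w\kappa\log n}}\Big).
$$
3. *With $\Delta=\beta+\tau/r+\sqrt{\hat f(x)/(w\kappa)}$, we have $\mathrm{RMSE}_c\le C\Delta$ and $\mathrm{RMSE}\le C(\sqrt\Delta+\Delta)$.*

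*Proof.* 1) Let $\theta(\xi,\xi')=(t_e-d_e)_+$ if $e=\{T\xi,T\xi'\}$ is an edge, and $\theta=0$ otherwise. Then $\iint\theta^2=4g/n^2$. If $|\xi-\xi'|\le r/2$, the two sensors coincide or are adjacent, so

$$
|y(\xi)-y(\xi')|\le|\xi-\xi'|+2\delta+\tau+\theta(\xi,\xi'). \tag{7}
$$

Cut the segment $[\xi,\xi']$ into $m$ equal pieces and apply (7) to each. The linear map from $(\xi,\xi')$ to the endpoints of one piece has determinant $m^{-2}$. Those endpoints thus have joint density at most $m^2B^2$, and their $\theta$ term has norm at most $2mB\sqrt g/n$. Sum over the pieces.

2) Choose $N$ with $r/8<2^{-N}\le r/4$, so that $N\le C\log n$. Let $Q^{(j)}=a+2^{-j}(Q-a)$. With further independent uniform points $U_j\in Q$, set

$$
\xi_0=\xi,\qquad \xi_j=a+2^{-j}\big((1-\beta)\xi+\beta U_j-a\big)\quad(1\le j\le N),
$$

and $\xi^*=\xi_N$. The point $\xi_j$ lies in $Q^{(j)}$, within $\sqrt2\beta2^{-j}$ of $a+2^{-j}(\xi-a)$. Hence the path $\xi_0,\dots,\xi_N,a$ has length at most $|\xi-a|+3\beta$.

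The density of $\xi_j$ is at most $C4^j$. Given $\xi$ and $\xi_j$, the density of $\xi_{j+1}$ is at most $4^{j+1}\beta^{-2}$. So part 1 applies to $(\xi_j,\xi_{j+1})$ with $m=2^{N-j}$ and $B=C4^j/\beta$. The resulting errors have total norm at most

$$
C(\delta+\tau)/r+CN\sqrt g/(\kappa\beta).
$$

Now use (4) and $\kappa\beta=\sqrt{w\kappa}\log^{3/2}n$.

3) The sensor $T\xi^*$ is linked to $a$. For this link $e$,

$$
|y(\xi^*)-a|\le|\xi^*-a|+\delta+\tau+(t_e-d_e)_+ ,
$$

and the last term has norm at most $C\sqrt{h/\kappa}$. With part 2, the function $\Gamma_a(\xi)=(|y(\xi)-a|-|\xi-a|)_+$ therefore satisfies

$$
\|\Gamma_a\|_{L^2(Q)}\le C\Delta. \tag{8}
$$

Put $u=y(\xi)-\xi$. By (5), $|u|^2\le\max_a(2\sqrt2\,\Gamma_a+\Gamma_a^2)$.

Also $\langle u,\xi-a\rangle\le\sqrt2\,\Gamma_a$ for each $a$. If $\xi$ is at distance at least $\frac15$ from $\partial Q$, some corner has $\langle u,\xi-a\rangle\ge|u|/5$. At such points, $|u|\le C\max_a\Gamma_a$.

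Both claims follow by integration, since $|x_i-X_i|\le|u|+\delta$ on $T^{-1}(i)$. ∎

The lower bound needs nonnegative weights on short edges whose forces nearly cancel at every sensor.

**Lemma 10 (Nearly balanced weights).** *Suppose $b\to0$, $1/(4b)$ is an integer, and $nb^2\gg\log n$. W.h.p. there are symmetric weights $0\le\omega_{ij}\le(nb)^{-2}$, vanishing unless $X_i,X_j\in Q_c$ and $\ell_{ij}\le3b$, such that*

$$
\Big|\sum_j\omega_{ij}(X_i-X_j)\Big|\le\frac{3b^2}{n}\ \text{ for all }i,\qquad \sum_{i<j}\omega_{ij}\ell_{ij}\ge cb .
$$

*Proof.* Divide $Q_c$ into squares of side $b$. On one such cell, let $P$ list a basis of the polynomials of degree at most four, orthonormal for the uniform probability measure, with $P_1=1$. By scaling, $|P|\le C$ on the cell. Put

$$
\Sigma=\frac1{nb^2}\sum_{X_i\in\text{cell}}P(X_i)P(X_i)^\top,\qquad \mu_i=\frac1nP(X_i)^\top\Sigma^{-1}(1,0,\dots,0)^\top .
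$$

By Bernstein's inequality, w.h.p. $\Sigma=I+o(1)$ in all cells at once, and then $0<\mu_i\le2/n$. By construction $\sum_i\mu_iP(X_i)=\int_{\text{cell}}P$. So the weights $\mu_i$ integrate polynomials of degree at most four exactly on each cell. Set $\mu_i=0$ outside $Q_c$.

For $v\in b\mathbb Z^2$, let $B_v(\xi)=\prod_{k=1}^2(1-|\xi_k-v_k|/b)_+$. These functions satisfy $\sum_vB_v(\xi)=1$ and $\sum_vB_v(\xi)v=\xi$. Let $\psi(\xi)=(\frac14-\|\xi\|_\infty)_+$, and define

$$
\omega_{ij}=b^{-2}\mu_i\mu_j\sum_v\psi(v)B_v(X_i)B_v(X_j).
$$

The size and support conditions are immediate.

If $\psi(v)>0$, then $B_v$ is supported in $Q_c$. By exact integration, the masses $\mu_jB_v(X_j)$ have total $b^2$, barycenter $v$, and second moment $b^4/3$ about $v$. Thus

$$
\sum_j\omega_{ij}(X_i-X_j)=\mu_i\sum_v\big(\psi(v)-\psi(X_i)\big)B_v(X_i)(X_i-v),
$$

where subtracting $\psi(X_i)$ does not change the sum. The norm of this vector is at most $\frac2n\cdot b\cdot\sqrt2b$.

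The same moments give $\sum_{i<j}\omega_{ij}\ell_{ij}^2=\frac{b^4}3\sum_v\psi(v)\ge cb^2$. Since $\ell_{ij}\le3b$ on the support, the second claim follows. ∎

## Appendix C. Proofs of the theorems in Section IV

We begin with collapse, which is used in the proof of Theorem 3.

**Proof of Theorem 4(2).** Here $\lambda\ll\sigma\le r$. Let $\mathcal F=\mathcal E(\sigma)$, of size $M\asymp n^2\sigma^2$. By Lemma 7, w.h.p. every minimizer has $g\le Cn^2\lambda^4=o(\sigma^2M)$.

Fix $\eta\in(0,1)$ and let $S=\{e\in\mathcal F:t_e>2\eta\sigma\}$. Each edge of $\mathcal F$ has $d_e\le\eta\sigma$ with probability at least $c\eta$. If such an edge lies in $S$, it costs at least $\eta^2\sigma^2/2$. Lemma 8 therefore gives $|S|=o(M)$, uniformly over minimizers.

We have $t_e^2\le4\phi(t_e,d_e)+2d_e^2$, and w.h.p. $\sum_{\mathcal F}d_e^4\le C\sigma^4M$. Hence

$$
\sum_{\mathcal F}t_e^2\le4\eta^2\sigma^2M+4g+2\Big(|S|\sum_{\mathcal F}d_e^4\Big)^{1/2}\le5\eta^2\sigma^2M .
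$$

Take independent uniform points $\xi,\xi'\in Q$ and cut their segment into $m=\lceil3/\sigma\rceil$ equal pieces. Under $T$, the endpoints of each piece give a single sensor or an edge of $\mathcal F$. The density computation in Lemma 9(1) yields

$$
\|y(\xi)-y(\xi')\|_2\le\frac{m^2}{n}\Big(2\sum_{\mathcal F}t_e^2\Big)^{1/2}\le C\eta .
$$

The square of the left side is $\frac2n\sum_i|x_i-\bar x|^2$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 3.** The upper bounds follow from Lemma 7(1), Lemma 9(3) and (4).

For the lower bound, by passing to subsequences we may assume that $\varepsilon$ is bounded or tends to infinity. In the latter case, Theorem 4(2) gives $\mathrm{RMSE}_c^2\ge\int_{Q_c}|\xi|^2d\xi-o(1)$.

Suppose $\varepsilon$ is bounded, and put

$$
\bar\lambda=\max\{\lambda,\sigma\}=\frac{\sigma}{\min\{1,\varepsilon\}}=o(r).
$$

Let $K$ be a large constant, chosen below. Take $b\in[K\bar\lambda,2K\bar\lambda]$ with $1/(4b)$ an integer. By (4), Lemma 10 applies. Let $\mathcal F=\mathcal E(3b)$, of size $M\asymp n^2b^2$. By Lemma 7 and the edge counts, w.h.p. every minimizer satisfies

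$$
g\le Cn^2\bar\lambda^2\sigma^2\le C\sigma^2M/K^2,\qquad\text{and}\qquad |\mathcal E(3\bar\lambda)|\le CM/K^2 .
$$

We first show that most edges of $\mathcal F$ are shortened by at least $\sigma$. Let $\zeta_e=(t_e-\ell_e+\sigma)_+$ and $S=\{e\in\mathcal F:\zeta_e>0\}$. An edge of $S\setminus\mathcal E(3\bar\lambda)$ with $Z_e\in[-3,-2]$ has $d_e\le\ell_e-2\sigma$, so it costs at least $\sigma^2/2$. Lemma 8, applied to $\mathcal F\setminus\mathcal E(3\bar\lambda)$, gives $|S|\le CM/K^2$.

Moreover, $\zeta_e\le(t_e-d_e)_++\sigma(1+|Z_e|)$, so w.h.p. $\sum_{\mathcal F}\zeta_e^2\le C\sigma^2M$. By Cauchy–Schwarz,

$$
\sum_{\mathcal F}\zeta_e\le C\sigma M/K. \tag{9}
$$

We now convert this shortening into displacement. With $u_i=x_i-X_i$,

$$
-\langle u_i-u_j,X_i-X_j\rangle\ge\ell_{ij}(\ell_{ij}-t_{ij})\ge\ell_{ij}(\sigma-\zeta_{ij}).
$$

Multiply by the weights of Lemma 10 and sum over $i<j$. The left side becomes $-\sum_i\langle u_i,\sum_j\omega_{ij}(X_i-X_j)\rangle$. Using (9),

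$$
\frac{3b^2}{n}\sum_{X_i\in Q_c}|u_i|\ \ge\ c\sigma b-\frac{3b}{n^2b^2}\cdot\frac{C\sigma M}{K}\ \ge\ \sigma b\Big(c-\frac CK\Big).
$$

Choose the absolute constant $K$ so that the last bracket is at least $c/2$. Then

$$
\mathrm{RMSE}_c\ge\frac1n\sum_{X_i\in Q_c}|u_i|\ge\frac{c\,\sigma}{6b}\ge\frac{c}{12K}\min\{1,\varepsilon\}.\qquad∎
$$

**Proof of Theorem 4(1).** Here $\sigma/\lambda\to\varepsilon_0$, so $\delta\ll\sigma\ll r$ and $\tau/r\to0$.

Place the networks on one probability space. The argument uses countably many estimates that hold w.h.p. or in probability. Every subsequence has a further subsequence along which they all hold almost surely, eventually or in the limit. It suffices to argue along such a subsequence, for an arbitrary choice of minimizers. In particular, $\hat f(x)\le Cw\kappa$, and so $\sqrt g/\kappa\to0$.

*Step 1: compactness.* By Lemma 9(3), the maps $y$ are bounded in $L^2(Q)$. Lemma 9(1), with $B=1$ and $m=\lceil3/r\rceil$, gives

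$$
\big(|y(\xi)-y(\xi')|-|\xi-\xi'|\big)_+\to0\quad\text{in }L^2(Q^2). \tag{10}
$$

For any fixed grid of mesh $\eta$, the map $y$ is therefore within $\sqrt2\eta+o(1)$ in $L^2$ of its cellwise average. So the sequence is precompact. Consider a subsequence with $y\to\chi$ in $L^2$. By (10), $\chi$ has a 1-Lipschitz representative.

*Step 2: anchor terms.* We claim that $y(a+rv)\to\chi(a+r_0v)$ in $L^2(D_a)$. For $r_0>0$ this follows from convergence in $L^2(Q)$.

For $r_0=0$, take $(\xi,\xi^*)$ from Lemma 9(2) and an independent uniform point $\xi'\in a+rD_a$. Lemma 9(1), with $m=3$ and $B=C/r^2$, gives $\|y(\xi')-y(\xi^*)\|_2\to0$. Combining this with Lemma 9(2) and $y\to\chi$, we get

$$
|y(\xi')-\chi(a)|\le2|\xi-a|+R',\qquad\|R'\|_2\to0 .
$$

Condition on $|\xi-a|\le\eta$. This event has fixed positive probability and is independent of $\xi'$. Hence $\limsup\|y(\xi')-\chi(a)\|_2\le2\eta$ for every $\eta>0$, which proves the claim.

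Since

$$
\frac h\kappa\ge\sum_a\int_{D_a\cap\{|v|\le1-\delta/r\}}\phi\big(|y(a+rv)-a|,\ r|v|+\delta+\tau\big)\,dv,
$$

we obtain $\liminf h/\kappa\ge H(\chi)$.

*Step 3: averaging the noise.* For an integer $K\ge2$ and $t,d,\ell\ge0$, let

$$
\phi_K(t,d)=\int_0^t\min\{(s-d)_+,K\}\,ds,\qquad \Phi_K(t,\ell)=\mathbb E\,\phi_K(t,|\ell+Z|).
$$

Then $\phi_K\uparrow\phi$ as $K\to\infty$. The function $\Phi_K$ is convex and nondecreasing in $t$, is $K$-Lipschitz in $\ell$, and vanishes at $t=0$.

Let $\mathcal F=\mathcal E(K\sigma)$ and $M=|\mathcal F|$. Put $Y_e(s)=\min\{(s-d_e/\sigma)_+,K\}$. With expectations conditional on the positions,

$$
\sum_{\mathcal F}\Big[\phi_K\Big(\frac{t_e}\sigma,\frac{d_e}\sigma\Big)-\Phi_K\Big(\frac{t_e}\sigma,\frac{\ell_e}\sigma\Big)\Big]=\int_0^\infty\sum_{e\in\mathcal F:\,t_e>\sigma s}\big(Y_e(s)-\mathbb EY_e(s)\big)\,ds. \tag{11}
$$

For each integer $A$, Lemma 8 and Fubini's theorem show that the integral over $[0,A]$ is $o(M)$, uniformly in $x$. The remainder is at most

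$$
\frac K{A\sigma^2}\sum_{\mathcal F}t_e^2\le\frac{K}{A\sigma^2}\Big(4g+2\sum_{\mathcal F}d_e^2\Big)\le\frac{C'M}A
$$

in absolute value, where $C'$ depends only on $K$ and $\varepsilon_0$. Hence (11) is $o(M)=o(n^2\sigma^2)$.

*Step 4: sensor terms.* Use $T$ to write the sum of the $\Phi_K$ terms as an integral. This changes each length by at most $2\delta=o(\sigma)$. For any open square $Q'$ with closure in the interior of $Q$, we get

$$
\frac g{n^2\sigma^4}\ge\frac12\int_{|z|\le K-1}\int_{Q'}\Phi_K\Big(\frac{|y(\xi+\sigma z)-y(\xi)|}\sigma,|z|\Big)\,d\xi\,dz-o(1).
$$

For fixed $z$, the difference quotient converges to $\nabla\chi\,z$ in distributions. The inner integral is lower semicontinuous under this convergence, because its integrand is nonnegative and convex. Indeed, by Jensen's inequality it dominates the integral of the mollified quotient over a smaller square. The mollified quotients converge pointwise, and Fatou's lemma applies first in $n$ and then in the mollification radius.

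Apply Fatou's lemma in $z$, and then let $Q'$ increase to $Q$ and $K\to\infty$. By (2) in polar coordinates,

$$
\liminf\frac g{n^2\sigma^4}\ge\int_QW(\nabla\chi).
$$

*Step 5: identification.* Steps 2 and 4 give $J(\chi)\le\liminf\hat f^\star/(w\kappa)$. For every integer $j\ge2$, Lemma 7(2) gives

$$
\limsup\frac{\hat f^\star}{w\kappa}\le J\big((1-1/j)\chi^\star\big).
$$

By monotone convergence and continuity of $H$, the right side tends to $J(\chi^\star)$. Lemma 6 now gives $\chi=\chi^\star$, and the optimal values converge. Thus $y\to\chi^\star$ in $L^2(Q)$. The theorem follows because $|\chi^\star(X_{T\xi})-\chi^\star(\xi)|\le\delta$. ∎

**Proof of Theorem 5.** Work on the good event, and define $g$, $\theta$ and $\Delta$ using only the retained edges. We have $\tau=o(r)$, so every retained edge has $\ell_e\ge r/100$.

Shrink the true configuration by the factor $1-100\tau/r$. Every retained edge then has $t_e\le\ell_e-\tau\le d_e$, so $g=0$. Also $h\le C\kappa(\tau/r)^2$. Hence every minimizer has $\Delta\le C(\varepsilon'+\beta)$.

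It remains to prove (8) for the pruned network. Inequality (7) still holds when $r/40\le|\xi-\xi'|\le r/2$, because the corresponding measurement is at least $r/40-2\delta-\tau\ge r/50$.

Fix a corner $a$ and $0\le q\le N$. Start the chain of Lemma 9(2) at index $q$, replacing $\xi_q$ by $a+2^{-q}(\xi-a)$, which is uniform on $Q^{(q)}$. The bounds on densities and on excess path length are unchanged.

If $q<N$ and $\xi_q\notin Q^{(q+1)}$, then $|\xi-a|\ge\frac12$. On this event, for $q\le j<N$,

$$
|\xi_j-\xi_{j+1}|\ge2^{-j}\big(\tfrac14-3\beta\big)\ge2^{-j}/5 .
$$

Each of the $2^{N-j}$ pieces of this step has length at least $2^{-N}/5>r/40$, so (7) applies to all of them. For $q=N$, only the anchor link is used. The proof of (8) therefore gives

$$
\int_{Q^{(q)}\setminus Q^{(q+1)}}\Gamma_a^2\le C4^{-q}\Delta^2\quad(q<N),\qquad \int_{Q^{(N)}}\Gamma_a^2\le C4^{-N}\Delta^2 .
$$

Summing proves (8). The rest of the proof of Lemma 9(3) applies unchanged and gives both bounds. ∎
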